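# A square-root law for the worst-case local speed of iterative deautoconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi and Lanterman suggested that the speed of their deautoconvolution algorithm depends on the number of nonzero pixels in the image. We study this dependence through the local relaxation time $\tau$, for exact data, known support and real-valued intensities. Consider $N\times N$ images with $s$ nonzero pixels whose intensities differ by a factor of at most $\kappa$. For large $M=\min(s,N)$ and $2\le\kappa\le e^M$, the worst value of $\ln\tau$ lies between constant multiples of $\sqrt{M\ln\kappa}$ and $\sqrt{M\ln(\kappa M)}$. In the same range, its exact order is $\sqrt{N\ln\kappa}$ over images without zeros, and $\sqrt{N\ln(\kappa N)}$ over all images. We also construct an image and an initial estimate for which the error stays above 20% for $\exp(c\sqrt N)$ iterations.

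## 1. Introduction

The algorithm of Choi and Lanterman [1] estimates a nonnegative image $x$ from $y=x*x$. Its authors proved that the $I$-divergence decreases and that the difference of consecutive estimates tends to zero. We ask how fast a convergence guarantee for this algorithm can be.

We work in a favourable setting: the data are exact, the support is known, and the estimate is already near $x$. Convergence is then linear, with some factor $\rho<1$, and we call $\tau=1/(1-\rho)$ the *relaxation time*. The *contrast* of an image is the ratio of its largest value to its smallest nonzero value. For real-valued $N\times N$ images of contrast at most $\kappa$, and large $M$ or $N$, we obtain the following.

| Images | Range of $\kappa$ | Worst value of $\ln\tau$ |
|---|---|---|
| $s$ nonzero pixels, $M=\min(s,N)$ | $2\le\kappa\le e^M$ | between $c\sqrt{M\ln\kappa}$ and $C\sqrt{M\ln(\kappa M)}$ |
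| no zero pixels | $2\le\kappa\le e^N$ | $\Theta(\sqrt{N\ln\kappa})$ |
| any support | $1+N^{-1/100}\le\kappa\le e^N$ | $\Theta(\sqrt{N\ln(\kappa N)})$ |

### *1.1. Background on rates and polynomial quotients*

Finesso and Spreij [2] derived the one-dimensional algorithm by alternating minimization and studied its limit points. It is an EM algorithm, so its local rate is given by an information matrix [3]. The ill-posedness of the continuous problem is treated in [4, 5]. We know of no earlier estimate of the worst-case rate in terms of $s$ or $N$.

Bounding $\tau$ amounts to bounding a polynomial $H$ in terms of a product $XH$. The quotient bounds of Mignotte [6], of Giorgi, Grenet and Perret du Cray [7], and of Nahshon and Shpilka [8] have exponents at least linear in $s$ in our setting. Square-root laws are known for the multiplicity of a zero of a univariate polynomial with bounded coefficients, from Borwein, Erdélyi and Kós [9]; see also [10]. In two variables, the corresponding exponent for signed coefficients is $2/3$, by Kós, Ligeti and Sziklai [11]. We show that nonnegativity keeps the exponent at $1/2$.

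Several of our tools are borrowed. The bound in terms of $s$ uses an inequality of Nazarov [12], and the contour in Property 4 follows an idea of [10]. Lemma 2 adapts Špalek's interpolation nodes [13]. Lemma 4 is related to outlier removal [14], and Lemma 5 uses a sampling argument in the manner of Talagrand [15].

### *1.2. Motivation*

In [1, Section 6], a picture was run for 20000 iterations, whereas 1000 sufficed for its edge map. This prompted the conjecture about nonzero pixels. Our results show that the pixel count does control the worst local rate, whatever the size of the frame. However, at fixed contrast and up to a factor $\sqrt{\ln N}$ in $\ln\tau$, its influence ends once there are enough pixels to fill one row.

### *1.3. Organization*

Section 2 fixes notation, and Section 3 linearizes the algorithm. Section 4 proves the upper bounds. Section 5 constructs slow images and proves the results in the table. Further examples appear in Section 6, and Section 7 lists what remains open.

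## 2. Problem statement

An *image* is a nonzero function $x\ge0$ on $\mathcal N=\{0,\dots,N-1\}^2$, extended by zero. We write $A$ for its support and assume $s=|A|\ge2$. Images are normalized so that $\sum x=1$. If the contrast is at most $\kappa$, then

$$R:=1/\min_A x\le\kappa s.$$

We put $L=\ln R$ and $\hat h(\theta)=\sum_n h(n)e^{i\theta\cdot n}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and "large" means larger than an absolute constant.

For $y=x*x$, the algorithm of [1] is $x^{(k+1)}=\Phi(x^{(k)})$, where

$$\Phi(z)(n)=z(n)\sum_{m\in A+A}z(m-n)\frac{y(m)}{(z*z)(m)}. \tag{1}$$

The support is imposed by starting with an estimate that vanishes outside $A$. Let $\rho(x)$ be the spectral radius of the Jacobian of $\Phi$ on $\mathbb R^A$ at $x$. We show below that $\rho(x)<1$. Consequently $x$ attracts all nearby estimates, and $\rho(x)$ is the supremum of $\limsup_k\|x^{(k)}-x\|^{1/k}$ over runs converging to $x$ [16, Section 10.1].

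We set $\tau(x)=1/(1-\rho(x))$. Our aim is to estimate

$$\tau^*(s,N,\kappa)=\sup\{\tau(x): x\text{ has exactly }s\text{ nonzero pixels and contrast at most }\kappa\}.$$

## 3. Linearization of the deautoconvolution algorithm

Define

$$\sigma(x)=\min\{\|x*h\|_2: h\in\mathbb R^A,\ \|h\|_2=1\}.$$

This number is positive, because a product of nonzero polynomials is nonzero.

**Property 1. (Relaxation Time)**
*We have $\rho(x)<1$ and*

$$\frac1{2R^2\sigma(x)^2}\le\tau(x)\le\frac R{2\sigma(x)^2}. \tag{2}$$

*Proof.* Differentiating (1) gives the Jacobian $h\mapsto h+(\sum h)x-Qh$, where

$$(Qh)(n)=2x(n)\sum_m x(m-n)\frac{(x*h)(m)}{y(m)}.$$

In the inner product $\langle h,g\rangle=\sum_A hg/x$, we have $\langle Qh,g\rangle=2\sum(x*h)(x*g)/y$. Thus $Q$ is self-adjoint and positive definite. Moreover $Qx=2x$, and $x^\perp=\{h:\sum h=0\}$.

For $h=fx\in x^\perp$, write $2(x*h)(m)=\sum_{a+b=m}x(a)x(b)(f(a)+f(b))$. The Cauchy–Schwarz inequality gives

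$$2\langle Qh,h\rangle\le\sum_{a,b}x(a)x(b)(f(a)+f(b))^2=2\langle h,h\rangle .$$

So the eigenvalues of $Q$ on $x^\perp$ lie in $(0,1]$. The Jacobian annihilates $x$ and equals $\mathrm{Id}-Q$ on $x^\perp$. Hence $1/\tau(x)$ is the least eigenvalue of $Q$.

Now (2) follows from $R^{-2}\le y\le1$ on $A+A$ and $\|h\|_2^2\le\langle h,h\rangle\le R\|h\|_2^2$. □

If the support is not supplied, the Jacobian on $\mathbb R^{\mathcal N}$ is block triangular. Each $n\notin A$ contributes the additional eigenvalue $\sum_{a:\,n+a\in A+A}x(a)$. This is at most $1-1/R$ unless $n+A\subset A+A$, in which case it equals $1$. Our lower bounds therefore persist for unknown support, and our upper bounds persist when no such pixel exists. The row $A=\{0,1,3,4\}$, with $n=2$, shows that the exception can occur.

## 4. Properties of convolution by a nonnegative image

We use the following case of Nazarov's theorem [12]. Let $\mu$ be normalized Lebesgue measure on the unit circle $\mathbb T$. If a polynomial $H$ has at most $s$ nonzero terms and $\mu(E)\ge1/2$, then

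$$\|H\|_{L^2(\mathbb T)}\le e^{Cs\mu(\mathbb T\setminus E)}\|H\|_{L^2(E)}. \tag{3}$$

**Property 2. (Bound by the Pixel Count)**
*Every image satisfies $\ln(1/\sigma(x))\le2L+C\sqrt{sL}$.*

*Proof.* Put $X(z)=\sum x(n)z^{n_1+2Nn_2}$, and define $H$ from $h\in\mathbb R^A$ in the same way. Then $\|XH\|_{L^2}=\|x*h\|_2$ and $|X|\le1$ on $\mathbb T$. The lowest nonzero coefficient of $X$ is at least $1/R$, so Jensen's inequality gives $\int-\ln|X|\,d\mu\le L$.

Let $t=2L+\sqrt{sL}$ and $E=\{|X|\ge e^{-t}\}$. Then $\mu(\mathbb T\setminus E)\le L/t\le1/2$. By (3),

$$\|x*h\|_2\ge e^{-t}\|H\|_{L^2(E)}\ge e^{-t-CsL/t}\|h\|_2 .\qquad\square$$

The next two properties use the Poisson kernel $P_v(t)=v/(\pi(v^2+t^2))$. If $f\not\equiv0$ is bounded and analytic on the closed upper half-plane, then

$$\ln|f(t+iv)|\le(P_v*\ln|f|)(t). \tag{4}$$

We write $\ln^\pm u=\max(\pm\ln u,0)$.

**Lemma 1. (Division at a Point)**
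*Let $F$ and $G$ be finite linear combinations of functions $e^{i\lambda\zeta}$ with real $\lambda$. Suppose that the frequencies of $G$ lie in $[0,\ell]$, and that $\int P_1\ln^-|F|\le\Lambda$ with $0<\Lambda<\infty$. Then*

$$|G(1)|\le\exp\!\Big(2\sqrt{\Lambda(\ell+2\Lambda)}\Big)\sup_{\mathbb R}|FG|.$$

*Proof.* Assume $G(1)\ne0$ and fix $v>0$. The function $e^{-i\ell\zeta}G(\zeta)$ is bounded on $\operatorname{Im}\zeta\le v/2$. Apply the Poisson inequality to it in that half-plane, and then apply (4) to $G$ at height $v/2$. Since $P_{v/2}*P_{v/2}=P_v$, we obtain

$$\ln|G(1)|\le\frac{\ell v}2+\int P_v(t-1)\ln|G(t)|\,dt .$$

By Cauchy–Schwarz, $1+t^2\le(2v^{-2}+1)(v^2+(t-1)^2)$. Hence $P_v(t-1)\le(2/v+v)P_1(t)$. Also $\ln|G|\le\ln\sup|FG|+\ln^-|F|$ almost everywhere on $\mathbb R$. Therefore

$$\ln|G(1)|\le\ln\sup|FG|+\frac{\ell v}{2}+\Big(\frac2v+v\Big)\Lambda .$$

Minimizing over $v$ finishes the proof. □

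**Property 3. (Bound by the Frame Size)**
*For every image $x$ and every $h\in\mathbb R^{\mathcal N}$,*

$$\|h\|_2\le2N\exp\!\Big(2\sqrt{L(2\pi N+2L)}\Big)\|x*h\|_2 .$$

*Proof.* Choose $\theta\in[-\pi,\pi]^2$ with $|\hat h(\theta)|\ge\|h\|_2$. Let $a$ minimize $\theta\cdot n$ over $A$, and let $b$ minimize it over $\mathcal N$. Set

$$F(\zeta)=\sum_nx(n)e^{i\zeta\theta\cdot(n-a)},\qquad G(\zeta)=\sum_nh(n)e^{i\zeta\theta\cdot(n-b)} .$$

We have $|F|\le1$ on the closed upper half-plane. Every term of $F(i)$ is nonnegative, so $F(i)\ge x(a)\ge1/R$. By (4), $\int P_1\ln^-|F|\le L$.

The frequencies of $G$ lie in $[0,2\pi N]$, and $|G(1)|=|\hat h(\theta)|$. On the real line, $|FG|\le\|x*h\|_1\le2N\|x*h\|_2$. Lemma 1 gives the claim. □

**Property 4. (Images without Zeros)**
*Suppose that $A=\mathcal N$ and the contrast is at most $\kappa$. With $\Lambda=3\ln(64\kappa)$,*

$$1/\sigma(x)\le2NR\exp\!\Big(2\sqrt{\Lambda(4N+2\Lambda)}\Big).$$

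*Proof.* Given $h$, choose $\theta$ as above. Let $\psi(z)=z(1+z)/2$, and put

$$f(z)=\sum_nRx(n)e^{i\theta\cdot n}\psi(z)^{n_1+n_2},\qquad g(z)=\sum_nh(n)e^{i\theta\cdot n}\psi(z)^{n_1+n_2}.$$

Since $1\le Rx(n)\le\kappa$ and $|\psi(e^{it})|=|\cos(t/2)|$, we have $f(0)\ge1$ and

$$|f(e^{it})|\le\frac{\kappa}{(1-|\cos(t/2)|)^2}\le\frac{4\kappa}{\sin^4(t/2)}.$$

The mean of $-\ln|\sin(t/2)|$ is $\ln2$. Jensen's inequality therefore gives

$$\int\ln^-|f|\,d\mu\le\int\ln^+|f|\,d\mu\le\ln(64\kappa).$$

The $2\pi$-periodization of $P_1$ has density at most $(e+1)/(e-1)<3$ with respect to $\mu$. So Lemma 1 applies to $F(\zeta)=f(e^{i(\zeta-1)})$ and $G(\zeta)=g(e^{i(\zeta-1)})$, with $\ell=4N$ and the stated $\Lambda$. Finally, $G(1)=\hat h(\theta)$, and $|FG|\le R\|x*h\|_1\le 2NR\|x*h\|_2$ on $\mathbb R$. □

## 5. Worst-case speed of convergence

Call a sequence $w$ *balanced to order $K$* if $\sum_n(-1)^nw(n)p(n)=0$ for every polynomial $p$ of degree less than $K$. Equivalently, $(1+z)^K$ divides its generating polynomial. For functions on $\mathbb Z^2$, we use the sign $(-1)^{n_1}$ and polynomials of total degree less than $K$. A function whose rows are all balanced is itself balanced.

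**Lemma 2. (Balanced Rows of Low Contrast)**
*For integers $j,\nu\ge1$ there is a number $b\in[1,2.61^j/2]$ with the following property. For every $\ell\ge20j\nu^2$, some symmetric sequence $w:\{0,\dots,\ell-1\}\to[1,b]$ is balanced to order $j\nu$ and equals $b$ at distance at least $10j\nu^2$ from both ends.*

*Proof.* Take the nodes $t_i=1+9i^2$ for $0\le i\le\nu$. Lagrange interpolation gives, for $\deg p\le\nu$,

$$p(0)=\sum_i(-1)^i\lambda_ip(t_i),\qquad\lambda_i=\prod_{l\ne i}\frac{t_l}{|t_l-t_i|}.$$

Since $t_i\equiv i+1\pmod2$, the polynomial $B(z)=1+\sum_i\lambda_iz^{t_i}$ is divisible by $(1+z)^{\nu+1}$. Its coefficients satisfy

$$1\le\lambda_0=\prod_{l=1}^\nu\Big(1+\frac1{9l^2}\Big)\le\frac{\sinh(\pi/3)}{\pi/3},\qquad
\lambda_i=\frac{2\lambda_0}{t_i}\frac{(\nu!)^2}{(\nu-i)!(\nu+i)!}\le\frac{2\lambda_0}{t_i}\quad(i\ge1).$$

Using $\sum_{i\in\mathbb Z}(1+9i^2)^{-1}=(\pi/3)\coth(\pi/3)$, we get $B(1)\le1+\cosh(\pi/3)<2.61$.

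Write $B(z)^j=\sum_ic_iz^i$. Its degree is $\Delta\le10j\nu^2$, its coefficients are nonnegative, and $c_0,c_1\ge1$. Since $B(-1)=0$, the even and odd coefficients have the same sum $b=B(1)^j/2$. Hence

$$a(n)=\sum_{i\le n,\ i\equiv n\ (\mathrm{mod}\ 2)}c_i$$

lies in $[1,b]$ for $n\ge0$ and equals $b$ for $n\ge\Delta$.

Define $w(n)=a(n)+a(\ell-1-n)-b$. As $\ell\ge2\Delta$, at least one of the first two terms equals $b$. Thus $w$ has the stated symmetry and values. The polynomial $\sum_{n\ge0}(a(n)-b)z^n$ equals $B(z)^j/(1-z^2)-b/(1-z)$. Adding it, its reflection, and $b(1-z^\ell)/(1-z)$ gives

$$\sum_nw(n)z^n=\frac{B(z)^j-z^{\ell+1}B(1/z)^j}{1-z^2}.$$

This vanishes at $-1$ to order at least $j(\nu+1)-1\ge j\nu$. □

**Lemma 3. (A Nearly Invisible Perturbation)**
*Let $K,\ell\ge1$ be integers and $r=\lfloor K/200\rfloor$. There is a symmetric probability vector $g$ on $\{0,\dots,d\}$, with $d\le\ell/5$, such that $\tilde g(n)=(-1)^ng(n)$ satisfies the following.*

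*(a) If a real sequence $w$ on $\{0,\dots,\ell-1\}$ is balanced to order $K$, then $\sup|\widehat{w*\tilde g}|\le2^{-r}\|w\|_1$.*

*(b) If a real function $x$ on $\{0,\dots,\ell-1\}^2$ is balanced to order $K$ and $h(n)=\tilde g(n_1)g(n_2)$, then $\sup|\widehat{x*h}|\le2^{-r}\|x\|_1$.*

*Proof.* Let $q=\lceil12\pi\ell/K\rceil$, and let $g$ be the $r$-fold convolution of the uniform distribution on $\{0,\dots,q-1\}$. Then $d=r(q-1)\le\ell/5$, and

$$|\hat g(\varphi)|\le\Big(\frac{\pi}{q|\varphi|}\Big)^r\le2^{-r}\qquad\text{for }\frac K{6\ell}\le|\varphi|\le\pi .$$

For (b), write $\theta=(\pi,0)+\varphi$ with $\varphi\in[-\pi,\pi]^2$. If $\|\varphi\|_\infty\ge K/(6\ell)$, then $|\hat h(\theta)|\le2^{-r}$, which suffices.

Otherwise, expand $e^{i\varphi\cdot(n-n_0)}$ about the centre $n_0$ of the square. The terms of degree less than $K$ contribute nothing to $\hat x(\theta)$, and $|\varphi\cdot(n-n_0)|\le K/6$. Therefore

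$$|\hat x(\theta)|\le\|x\|_1\frac{(K/6)^K}{K!}\le2^{-K}\|x\|_1,$$

while $|\hat h|\le1$. The same argument in one variable proves (a). □

**Theorem 1. (Dependence on the Number of Nonzero Pixels)**
*Let $s\le N^2$, let $M=\min(s,N)$ be large, and let $2\le\kappa\le e^M$. Then*

$$c\sqrt{M\ln\kappa}\le\ln\tau^*(s,N,\kappa)\le C\sqrt{M\ln(\kappa M)} .$$

*Proof.* Since $s\le M^2$, we have $L\le2\ln(\kappa M)\le4M$. The upper bound follows from (2), using Property 2 if $s\le N$ and Property 3 otherwise.

For the lower bound, first suppose that $\ln\kappa\le c_0M$ for a small absolute constant $c_0$. Put

$$j=\lfloor\ln(2\kappa)\rfloor,\qquad\nu=\big\lfloor\sqrt{M/(40j)}\big\rfloor,\qquad K=j\nu .$$

Then $\nu\ge1$, $K\ge\sqrt{M\ln\kappa}/18$, and $2.61^j/2\le\kappa$.

Distribute $s$ pixels as evenly as possible over $\lceil s/N\rceil$ left-aligned rows. Each row has length between $M/2$ and $M$. Fill the rows using Lemma 2 and normalize. The resulting image $x$ has contrast at most $\kappa$.

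Apply Lemma 3 with $\ell=M$, and let $h$ be $\tilde g$ placed in the first row. It is supported in $A$, and $\|h\|_2\ge M^{-1/2}$. Summing part (a) over the rows gives $\|x*h\|_2\le2^{-r}$. By (2),

$$\ln\tau(x)\ge2r\ln2-\ln(2\kappa^2M^5)\ge c\sqrt{M\ln\kappa},$$

provided $c_0$ is small and $M$ is large.

If $c_0M<\ln\kappa\le M$, use the image constructed for contrast $e^{c_0M}$ and decrease $c$. □

The two bounds have the same order whenever $\kappa\ge M^\varepsilon$ for a fixed $\varepsilon>0$.

**Corollary. (Sharp Order for Images without Zeros)**
*For large $N$ and $2\le\kappa\le e^N$,*

$$c\sqrt{N\ln\kappa}\le\ln\tau^*(N^2,N,\kappa)\le C\sqrt{N\ln\kappa}.$$

*Proof.* The lower bound is Theorem 1. The upper bound follows from Property 4 and (2), since $R\le\kappa N^2$. □

We next show that zeros can make an image slower than this. The plan is to start from a balanced image of higher contrast and replace its grey levels by densities of dots. This requires a domain on which no single pixel has much influence on the moments.

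Suppose that $S\subset\mathcal N$ contains a $K\times K$ square. The *leverage* of $n\in S$ is

$$\max\Big\{p(n)^2:\ \deg p<K,\ \sum_Sp^2\le1\Big\}.$$

It is a diagonal entry of the orthogonal projection of $\mathbb R^S$ onto these polynomials. It also equals $v_n^{\mathsf T}\Gamma(S)^{-1}v_n$, where $v_n$ lists the monomials of degree less than $K$ at $n$ and $\Gamma(S)=\sum_{n\in S}v_nv_n^{\mathsf T}$.

**Lemma 4. (Trimming the Frame)**
*There is an absolute $\varepsilon\in(0,1/100]$ with the following property. For large $N$ and $K^2\le\varepsilon N\ln N$, some $S\subset\mathcal N$ has all leverages at most $\delta=N^{-1/20}$ and consists of at least $N/2$ consecutive rows. Each row is an interval containing the central columns $\lfloor N/4\rfloor,\dots,\lceil3N/4\rceil$.*

*Proof.* Put $D=N^{1/5}$. We first prove a claim: a pixel has leverage at most $\delta$ if it lies at distance at least $D$ from both ends of a horizontal or vertical run of at least $N/2$ pixels of $S$.

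Coppersmith and Rivlin [17] showed that, for absolute constants $\alpha,\beta>0$, a real polynomial of degree at most $K\le \ell$ that is bounded by $1$ on $\{0,\dots,\ell\}$ is bounded by $\alpha e^{\beta K^2/\ell}$ on $[0,\ell]$. Choose $\varepsilon$ so that $\beta\varepsilon\le0.001$.

Let $\sum_Sp^2\le1$, and restrict $p$ to the run, whose length is at least $N/3$. Then $|p|\le\alpha N^{0.003}$ on the whole segment. Within distance $D/2$ of the pixel $n$, Bernstein's inequality gives

$$|p'|\le\frac{K\alpha N^{0.003}}{\sqrt{(D/2)(N/6)}}\le N^{-0.09}.$$

If $p(n)^2>\delta$, then $p^2\ge\delta/4$ at all pixels of the run within distance $N^{0.06}$ of $n$. This contradicts $\sum_Sp^2\le1$ and proves the claim.

Now start with $S=\mathcal N$. While at least $N/2$ rows remain and some pixel $n$ has leverage greater than $\delta$, do one of the following.

(i) If $n$ is outside the central columns, the claim places it within $D$ of the end of its row on the same side. Delete $n$ and the pixels beyond it, at most $2D$ in all.

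(ii) If $n$ is in a central column, the claim places it within $D$ of the top or bottom remaining row. Delete its row and the rows beyond it, at most $2D$ in all. The claim also places $n$ within $D$ of an end of its row. So this row had already lost at least $N/5$ pixels in steps of type (i).

Both steps preserve the required shape and leave a $K\times K$ square. Thus $\Gamma(S)$ remains a positive definite integer matrix, with determinant at least $1$. Initially its determinant is at most $N^{2K^3}$, by Hadamard's inequality.

Deleting $n$ multiplies the determinant by one minus the leverage of $n$, and further deletions cannot increase it. The number of steps is therefore at most $2K^3\delta^{-1}\ln N\le N^{1.56}$.

It follows that steps of type (i) delete at most $2N^{1.76}$ pixels. Hence there are at most $10N^{0.76}$ steps of type (ii), and they delete at most $20N^{0.96}<N/2$ rows. The process must therefore stop with all leverages at most $\delta$. □

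**Lemma 5. (Replacing Grey Levels by Dots)**
*Let $V\subset\mathbb R^S$ be a nonzero subspace whose orthogonal projection $\Pi$ has diagonal entries at most $\delta$. Let $f:S\to[1/b,1]$ be orthogonal to $V$, and suppose that*

$$2b\sqrt{2\delta\ln(2|S|)}\le\eta<1.$$

*Then some $x:S\to\{0\}\cup[1-\eta,1+\eta]$ is orthogonal to $V$ and is nonzero wherever $f=1$.*

*Proof.* Let $\xi_n$ be independent Bernoulli variables with means $f(n)$, and let $\epsilon_n$ be independent uniform signs. All suprema below are over $q\in V$ with $\|q\|_1=1$.

Each coordinate of $\Pi\epsilon$ is a sum of random signs whose squared coefficients add up to at most $\delta$. Since $q=\Pi q$, the sub-Gaussian maximal inequality gives

$$\mathbb E\sup\sum_n\epsilon_nq_n\le\mathbb E\|\Pi\epsilon\|_\infty\le\sqrt{2\delta\ln(2|S|)} .$$

The contraction principle [18, Lemma 26.9] states that replacing each $q_n$ on the left by a $2$-Lipschitz function of $q_n$ at most doubles the expectation. Put $\phi(t)=\eta|t|-t$. Symmetrizing with an independent copy $\xi'$, and applying contraction conditionally on $\xi,\xi'$, we obtain

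$$\mathbb E\sup\sum_n(f(n)-\xi_n)\phi(q_n)\le\mathbb E\sup\sum_n\epsilon_n|\xi'_n-\xi_n|\phi(q_n)\le\frac\eta b .$$

On the other hand, $\sum f(n)\phi(q_n)=\eta\sum f(n)|q_n|\ge\eta/b$. So some outcome of positive probability satisfies $\sum\xi_n\phi(q_n)\ge0$ for all $q\in V$.

For that outcome let $A=\{n:\xi_n=1\}$, which contains $\{f=1\}$. Using both $q$ and $-q$ gives $|\sum_Aq_n|\le\eta\sum_A|q_n|$ on $V$. By the Hahn–Banach theorem there is $\gamma\in[-\eta,\eta]^A$ with $\sum_Aq_n=\sum_A\gamma_nq_n$ on $V$. Take $x=1-\gamma$ on $A$ and $x=0$ elsewhere. □

**Theorem 2. (Sharp Order for Arbitrary Support)**
*For large $N$ and $1+N^{-1/100}\le\kappa\le e^N$,*

$$c\sqrt{N\ln(\kappa N)}\le\max_s\ln\tau^*(s,N,\kappa)\le C\sqrt{N\ln(\kappa N)} .$$

*Proof.* The upper bound follows from Property 3 and (2). In view of Theorem 1, it remains to find an image of contrast at most $1+N^{-1/100}$ with $\ln\tau\ge c\sqrt{N\ln N}$.

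With $\varepsilon$ from Lemma 4, put

$$j=\lfloor\varepsilon\ln N\rfloor,\qquad\nu=\big\lfloor\sqrt{N/(100j)}\big\rfloor,\qquad K=j\nu .$$

Then $cN\ln N\le K^2\le\varepsilon N\ln N$. Take $S$ from Lemma 4, and fill each of its rows with the sequence $w/b$ from Lemma 2. Here $b\le e^j\le N^{0.01}$.

The resulting function $f:S\to[1/b,1]$ is balanced to order $K$. Since $10j\nu^2\le N/10$, it equals $1$ on a square of side at least $N/5+1$.

Apply Lemma 5 with $V=\{(-1)^{n_1}p(n):\deg p<K\}$ and $\eta=N^{-0.01}/3$. The signs do not change the diagonal of the projection. The hypothesis holds because its left side is $O(N^{-0.015}\sqrt{\ln N})$. After normalization we obtain an image $x$, balanced to order $K$, whose contrast is at most

$$\frac{1+\eta}{1-\eta}\le1+N^{-0.01}.$$

Its support contains the square, and hence supports a translate of the function $h$ in Lemma 3(b) with $\ell=N$. Since $\|h\|_2\ge1/N$, we get $\sigma(x)\le N2^{-r}$. With $R\le2N^2$, inequality (2) gives $\ln\tau(x)\ge c\sqrt{N\ln N}$. □

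## 6. Examples

Our first example shows that slow convergence can occur while the error is still large.

**Theorem 3. (Stalling at a Mirror Image)**
*There is $c>0$ with the following property. For every large even $N$, there is a strictly positive $N\times N$ image $x$ of contrast at most $2$ whose left–right mirror image $x'$ satisfies*

$$\|x-x'\|_1\ge0.24,\qquad I(x*x\,\|\,x'*x')\le e^{-3c\sqrt N}.$$

*Run on $y=x*x$ from $x^{(0)}=x'$, the algorithm satisfies*

$$\|x^{(k+1)}-x^{(k)}\|_1\le e^{-c\sqrt N}\quad\text{and}\quad\|x^{(k)}-x\|_1>0.2\qquad\text{for all }k\le e^{c\sqrt N}.$$

Here $I(y\|y')=\sum y\ln(y/y')$, since both arguments have total mass one.

*Proof.* Take $w$ from Lemma 2 with $\ell=N$, $j=1$ and $K=\nu=\lfloor\sqrt{N/20}\rfloor$. Then $1\le w\le1.305$. With $g$ from Lemma 3, put

$$u(n)=(-1)^n\big(g*\mathbf 1_{\{0,\dots,N-d-1\}}\big)(n).$$

We have $|u|\le1$ and $\|u\|_1=N-d\ge4N/5$. Because $N$ is even, $u(N-1-n)=-u(n)$. Define

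$$x(n)=\frac{w(n_1)+u(n_1)/5}{N\|w\|_1},\qquad x'(n)=\frac{w(n_1)-u(n_1)/5}{N\|w\|_1}.$$

These are normalized mirror images. Their contrast is at most $1.505/0.8<2$, and their distance is at least $0.32/1.305>0.24$.

By Lemma 3(a), $|\hat w\hat u|\le N2^{-r}\|w\|_1\le2^{-r}\|w\|_1^2$. With $y'=x'*x'$, the identity $y-y'=(x+x')*(x-x')$ then gives $\|y-y'\|_2\le2^{-r}$. Since $y'\ge(2N^2)^{-2}$ on the common support,

$$I_0:=I(y\|y')\le\sum\frac{(y-y')^2}{y'}\le4N^44^{-r}\le e^{-3c\sqrt N}.$$

By [1, equation (25)], step $k$ decreases the objective by at least $2I(x^{(k+1)}\|x^{(k)})$. Pinsker's inequality therefore yields $\sum_k\|x^{(k+1)}-x^{(k)}\|_1^2\le I_0$, which bounds each step. By Cauchy–Schwarz, $\|x^{(k)}-x'\|_1\le\sqrt{kI_0}<0.04$ in the stated range. □

Thus a very small difference between consecutive estimates does not certify an accurate reconstruction.

The same pair limits every estimator from sampled data. Suppose we observe at most $e^{c\sqrt N}$ independent draws from $y$ or from $y'$. By Pinsker's inequality, the two laws of the sample are within $1/3$ in total variation. For one of the two images, any estimator then has $\ell_1$ error at least $0.12$ with probability at least $1/3$.

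Our second example shows that many nonzero pixels need not cause such slowness. Let $x$ be constant on $\mathcal N$. Multiplying the generating polynomial of $N^2x*h$ by $(1-z_1)(1-z_2)$ produces four disjoint copies of $\pm h$. Hence $\sigma(x)\ge1/(2N^2)$, and $\tau(x)\le2N^6$.

Our last example shows that Property 3 needs nonnegativity. We use the counting argument of [11], with $K=\lfloor cN^{2/3}(\ln N)^{-1/3}\rfloor$. A $0$–$1$ pattern has at most $K^2$ alternating moments of degree less than $K$, each an integer of modulus at most $N^{K+1}$. For small $c$, two of the $2^{N^2}$ patterns share all these moments. Their difference $x$ is nonzero, takes values in $\{-1,0,1\}$, and is balanced to order $K$. Lemma 3(b) then provides a nonzero $h\in\mathbb R^{\mathcal N}$ with

$$\|x*h\|_2\le\exp\!\big(-cN^{2/3}(\ln N)^{-1/3}\big)\|h\|_2 .$$

## 7. Conclusions

For exact data, known support and fixed contrast bound $\kappa\ge2$, the worst local relaxation time of the Choi–Lanterman algorithm is $\exp(M^{1/2+o(1)})$, where $M=\min(s,N)$. No bound polynomial in the image size is possible. Within a large frame, images with zeros can be slower than every strictly positive image obeying the same contrast bound.

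Three questions remain. First, at fixed contrast and prescribed $s$, Theorem 1 leaves a factor $\sqrt{\ln M}$ undetermined. Second, our slow images have finely tuned real intensities, so only the upper bounds are established for binary or coarsely quantized images. Third, our lower bounds concern unfavourable initial estimates, and we have not determined the running time from the uniform estimate. The results are asymptotic and do not predict the iteration counts of the $50\times50$ experiments in [1].
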